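# Ground queries in polynomial time: one green cut suffices, a selection rule does not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A green cut prunes the search space of a logic program without losing answers. This paper shows what such pruning achieves for ground queries over an alphabet with infinitely many constants. Every polynomial-time relation definable by definite clauses has a program with a single green cut, which defines the relation declaratively and answers ground queries in polynomially many steps. Completeness of the program follows from Drabent's sufficient condition. Pruning cannot be dispensed with. For a relation on lists that expresses bipartite matching, every definite clause program needs $2^{n^{\Omega(1)}}$ steps of SLD-resolution (without tabling, negation or built-ins) on some ground query of size $O(n^2)$. This holds even if the selection rule and the successful branch are chosen optimally for each query.

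## 1 Introduction

The cut is added to a Prolog program to make it faster. The price is that completeness has to be proved. Drabent [Dra16] gives a method for such proofs. Its characteristic requirement concerns a clause $H\gets \vec B_0,!,\vec B_1$: whichever answer for $\vec B_0$ the cut commits to, $\vec B_1$ must be able to produce the required result. In contrast, reordering the clauses or changing the selection rule removes no answers from an SLD-tree.

Two questions arise. Can pruning be avoided, by writing a better program and giving it a better selection rule? If not, are green cuts enough, or does efficiency sometimes require red cuts, and thus a program whose logical meaning is wrong?

The separation of logic from control goes back to Kowalski [Kow79]. Debray and Warren [DW90] argue that programmers do not need the cut for efficiency, and show that its common uses can be generated by a compiler. Definite clauses simulate Turing machines step by step [Tär77], which may seem to settle the first question. However, the simulation requires the input to be built from symbols that occur in the program. Ordinary programs, like those for list membership, are expected to work for arbitrary constants. A definite program can verify that two such constants are equal, but it cannot react to their being different.

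This is a kind of monotonicity. Lower bounds for monotone circuits [Raz85, CGR+25] are therefore relevant, and such bounds have been applied to Datalog [ACY95] and to unit propagation [BKNW09]. In both cases there are polynomially many propositions, from which the gates of a circuit are made. With function symbols there is no such bound, as each query may use its own small part of an exponentially large space. A question similar to ours was studied for Lisp by Pippenger [Pip97], who obtained a logarithmic gap between pure and impure programs. We know of no published superpolynomial lower bound, for a polynomial-time relation, that covers all definite programs and all selection rules.

This paper answers both questions, for ground queries over an alphabet with infinitely many constants.

- **One green cut suffices** (Th. 3.1). If a relation is definable by definite clauses and decidable in polynomial time by any means, then it is decided in polynomially many steps by a declaratively correct program with one green cut. The method of [Dra16] proves this program complete. So, for such relations and queries, keeping to that method costs at most a polynomial.
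- **No selection rule replaces the cut** (Th. 4.1, the main result). Bipartite matching on lists is such a relation. For every definite program defining it, and for large $n$, some true query of size $O(n^2)$ has no successful derivation of length $2^{n^{1/11}}$ or less, or some false one has no finitely failed SLD-tree of that size. The bound also holds for cuts that only discard repeated proofs of ground atoms (Corollary 4.5).

The lower bound is obtained by translating SLD-trees into tableaux whose formulas are sets of perfect matchings. The total number of these sets is not restricted. We only know that each matching belongs to few of them. The new technical step is a lower bound under this weak assumption. Its combinatorial ingredient is the matching sunflower lemma of Cavalar et al. [CGR+25].

The lower bound concerns SLD-resolution. Tabling, negation and built-in predicates, such as disequality, are outside its scope.

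Section 2 recalls the notions used. Section 3 constructs programs with one green cut. Section 4 presents the lower bound and reduces it to a theorem on tableaux. Section 5 contains examples, among them an example of [Dra16]. The theorem on tableaux is proved in the Appendix.

## 2 Preliminaries

We use the terminology of [Apt97, Dra16]. A *program* is a finite sequence of definite clauses, whose bodies may contain the cut. It is *cut-free* if they do not. The cut is declaratively true, and $\mathcal M_P$ is the least Herbrand model of $P$. The alphabet has infinitely many constants, coded so that $n$ distinct ones can be generated in time polynomial in $n$.

The *size* of an expression or a program is its number of symbol occurrences. We write $|t|$ for the size of a term $t$. The size of a tree is its number of nodes. Logarithms are binary.

In an *SLD-tree* the selected atom may be chosen arbitrarily at each node. In an *LD-tree* the first atom is selected. A tree is *finitely failed* if it is finite and has no successful branch. The *pruned LD-tree* [Dra16, Section 3.2] consists of the nodes visited by Prolog. Executing a cut removes whatever branches off to the right of the path from the node that introduced the cut to the node that executes it.

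A ground atom is *covered* by a clause w.r.t. a set $S$ of ground atoms if it is the head of a ground instance of the clause with all body atoms in $S\cup\{!\}$. We need the following case of Drabent's sufficient condition.

**Theorem 2.1 (completeness; a special case of [Dra16, Th. 5.4]).** Let the only cut of $P$ occur in a clause $C=H\gets\vec B_0,!,\vec B_1$, which is the last one of its procedure. Let $\mathit{pre},\mathit{post}$ be sets of atoms closed under substitution, such that all instances of $H$ in $\mathit{pre}$ are ground. Let $S\subseteq\mathit{post}$ be a set of ground atoms. Assume the following.

1. In each LD-derivation beginning with an atom from $\mathit{pre}$, every selected atom other than $!$ is in $\mathit{pre}$, and every answer computed for it is in $\mathit{post}$.
2. Each $A\in S$ is covered w.r.t. $S$ by a clause other than $C$, or else is covered by $C$ and also by $(H\gets\vec B_1)\theta$, for every ground substitution $\theta$ for the variables of $H,\vec B_0$ such that $H\theta=A$ and $\vec B_0\theta\subseteq\mathit{post}$.

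Then each finite pruned LD-tree with its root in $S\cap\mathit{pre}$ has a successful branch.

We also use the standard simulation of Turing machines (cf. [Tär77]).

**Lemma 2.2.** Let a deterministic Turing machine compute a partial function $\varphi$ on the ground terms over a fixed finite set of function symbols. There is a cut-free program with a predicate $q$ such that, whenever $\varphi(a)$ is defined, the LD-tree for $q(a,Y)$ has exactly one successful branch, with the answer $q(a,\varphi(a))$. The size of the tree is polynomial in $|a|$ and the running time on $a$.

The program keeps the tape in two lists and has one clause for each transition. It converts between terms and their prefix notation by one clause per function symbol in each direction. At most one clause applies to each selected atom.

Throughout the paper, $m$ is list membership:
$$m(E,[E|L]).\qquad\qquad m(E,[H|L])\gets m(E,L).$$

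## 3 Programs with one green cut

We consider unary relations. Other arities are handled by tupling.

**Theorem 3.1 (one green cut).** Let $P_0$ be a cut-free program, and let $R=\{t\mid p(t)\in\mathcal M_{P_0}\}$ be decidable in polynomial time. There is a program $P$ with exactly one cut such that, for each ground term $t$:

1. $p(t)\in\mathcal M_P$ iff $t\in R$;
2. the pruned LD-tree for $p(t)$ has size polynomial in $|t|$;
3. this tree has a successful branch iff $t\in R$.

The cut is green: each atom selected in the tree has the same answers with and without pruning. Completeness follows from Th. 2.1.

Informally, the program collects positive information about $t$. It commits to any new piece of information that it finds, and it succeeds when the information implies $t\in R$.

Let $\Sigma$ be the set of function symbols of $P_0$, including the constants. A *path* is a list of constants $a_{f,i}$, where $f\in\Sigma$ and $1\le i\le\mathrm{arity}(f)$. The subterm at a path is given by
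$$t|_{[\,]}=t,\qquad f(t_1,\ldots,t_k)|_{[a_{f,i}|\pi]}=t_i|_\pi,$$
and is undefined otherwise. At most $|t|$ paths are defined in $t$.

There are two kinds of *tests*. For $f\in\Sigma$, the test $\mathit{is}_f(\pi)$ *holds* for $t$ if $t|_\pi$ is defined and has the principal symbol $f$. The test $\mathit{eq}(\pi,\pi')$ holds if $t|_\pi$ and $t|_{\pi'}$ are defined and equal. The following clauses evaluate a test on a ground term $t$ deterministically, in $O(|t|)$ steps.

$$\begin{array}{l}
\mathit{at}([\,],T,T).\\
\mathit{at}([a_{f,i}|I],\,f(X_1,\ldots,X_k),\,U)\gets \mathit{at}(I,X_i,U).\\
\mathit{holds}(\mathit{is}_f(I),T)\gets \mathit{at}(I,T,f(X_1,\ldots,X_k)).\\
\mathit{holds}(\mathit{eq}(I,J),T)\gets \mathit{at}(I,T,U),\ \mathit{at}(J,T,U).
\end{array}$$

Let $K$ be a list of tests. A path is *open* for $K$ if it is empty, or is $\pi a_{f,i}$ (that is, $\pi$ extended by $a_{f,i}$) where $\mathit{is}_f(\pi)$ is in $K$. The *candidates* of $K$ are the tests which are not in $K$ and whose paths are open.

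*Records* for $t$ are defined inductively. The empty list is a record. If $K$ is a record and a candidate $E$ of $K$ holds for $t$, then $[E|K]$ is a record.

For a record $K$, take a variable $Z_\pi$ for each open path. Form the equation $Z_\pi=f(Z_{\pi a_{f,1}},\ldots,Z_{\pi a_{f,k}})$ for each $\mathit{is}_f(\pi)$ in $K$, and $Z_\pi=Z_{\pi'}$ for each $\mathit{eq}(\pi,\pi')$ in $K$. These equations are solved by $Z_\pi=t|_\pi$, so they have an mgu $\theta$. Put $u_K=Z_{[\,]}\theta$. We call $K$ *sufficient* if $P_0\models p(u_K)$.

**Lemma 3.2.** Let $K$ be a record for a ground term $t$.

- (a) The length of $K$ is at most $|\Sigma||t|+|t|^2$. Given $K$, one can list its candidates and decide its sufficiency in time polynomial in $|t|$.
- (b) If $K$ is sufficient then $t\in R$.
- (c) If $t\in R$ and no candidate of $K$ holds for $t$, then $K$ is sufficient.

*Proof.* The tests of $K$ are distinct and all open paths are defined in $t$. This bounds the length of $K$ and the number of candidates. The term $t$ is an instance of $u_K$, which gives (b) and $|u_K|\le|t|$. To decide sufficiency, compute $u_K$, replace its variables by distinct constants outside $\Sigma$, and test membership in $R$. This proves (a).

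For (c), take a variable $V_v$ for each ground term $v$ whose principal symbol is outside $\Sigma$. Put $v^\circ=V_v$ for such terms, and $f(v_1,\ldots,v_k)^\circ=f(v_1^\circ,\ldots,v_k^\circ)$ for $f\in\Sigma$. This operation maps a ground instance of a clause of $P_0$ to an instance of the same clause. Applying it to a proof of $p(t)$ shows that $P_0\models p(t^\circ)$.

As no candidate holds, each path defined in $t$ is open, by induction on its length. Hence $K$ contains all the tests that hold for $t$. Let $\psi$ map $V_v$ to $Z_\pi\theta$ whenever $v=t|_\pi$ has its principal symbol outside $\Sigma$. This is well defined, due to the $\mathit{eq}$ tests. By induction on $t|_\pi$ we have $(t|_\pi)^\circ\psi=Z_\pi\theta$. Thus $u_K$ is an instance of $t^\circ$, and $K$ is sufficient. □

*Proof of Th. 3.1.* Lemma 2.2 provides two cut-free procedures on records: $\mathit{cand}(K,L)$ computes the list $L$ of candidates, and $\mathit{enough}(K,B)$ computes $B=\mathit{yes}$ or $B=\mathit{no}$ according to sufficiency. Program $P$ consists of these, the clauses for $m$, $\mathit{at}$ and $\mathit{holds}$, and

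$$\begin{array}{l}
p(T)\gets \mathit{solve}(T,[\,]).\\
\mathit{solve}(T,K)\gets \mathit{enough}(K,\mathit{yes}).\\
\mathit{solve}(T,K)\gets \mathit{cand}(K,L),\ m(E,L),\ \mathit{holds}(E,T),\ !,\ \mathit{solve}(T,[E|K]).
\end{array}$$

For each record $K$ for $t$,
$$\mathit{solve}(t,K)\in\mathcal M_P\quad\text{iff}\quad t\in R. \tag{1}$$
The "only if" part follows from Lemma 3.2(b), by induction on a proof of the atom. The "if" part follows from Lemma 3.2(c), by downward induction on the length of $K$. This gives claim 1.

Consider a node $\mathit{solve}(t,K)$, where $K$ is a record for $t$. The first clause contributes polynomially many nodes, and so do the atoms before the cut in the second clause. Due to the cut, at most one node $\mathit{solve}(t,[E|K])$ follows. By Lemma 3.2(a), the pruned tree for $\mathit{solve}(t,K)$ has polynomial size. This gives claim 2.

We now apply Th. 2.1. Let $\mathit{pre}$ consist of the ground $p$-atoms, the atoms $\mathit{solve}(t,K)$ where $K$ is a record for a ground $t$, and all atoms of the other predicates. Let $\mathit{post}=\{A\mid P\models A\}$ and $S=\mathcal M_P\cap\mathit{pre}$.

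Condition 1 holds by soundness of resolution. In particular, whenever the atoms before the cut succeed, $[E|K]$ is a record.

For condition 2, the atoms of $S$ with predicates other than $\mathit{solve}$ are covered by cut-free clauses. Let $\mathit{solve}(t,K)\in S$, so that $t\in R$. If $K$ is sufficient then the first clause covers the atom. Otherwise some candidate holds for $t$, by Lemma 3.2(c). For *each* such candidate $E$ we have $\mathit{solve}(t,[E|K])\in S$, by (1). So condition 2 holds.

Hence pruning loses no answer for any $p$-atom or $\mathit{solve}$-atom from $\mathit{pre}$. The trees for the other atoms contain no cut. This gives claim 3 and shows that the cut is green. □

## 4 Programs without the cut

### 4.1 The lower bound

Consider the program MATCH:

$$\begin{array}{l}
\mathit{match}([\,],[\,]).\\
\mathit{match}([A|As],Bs)\gets \mathit{sel}(B,Bs,Cs),\ m(E,A),\ m(E,B),\ \mathit{match}(As,Cs).\\
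\mathit{sel}(B,[B|Bs],Bs).\\
\mathit{sel}(B,[C|Bs],[C|Cs])\gets \mathit{sel}(B,Bs,Cs).
\end{array}$$

It says that the members of two lists can be paired off so that each pair has a common element. This is a bipartite matching problem, so it is decidable in polynomial time and Th. 3.1 applies.

By a *graph* we mean a set of edges of the complete bipartite graph $K_{n,n}$. For each edge $e=(i,j)$ take two variables $U_e,V_e$ and two constants $c_e,d_e$. The constants are pairwise distinct and differ from $[\,]$. Let $Q$ be the atom
$$\mathit{match}\big(\,[[U_{11},\ldots,U_{1n}],\ldots,[U_{n1},\ldots,U_{nn}]],\ \ [[V_{11},\ldots,V_{n1}],\ldots,[V_{1n},\ldots,V_{nn}]]\,\big).$$
For a graph $G$, let $Q_G$ be the ground instance of $Q$ in which $U_e$ is $c_e$, while $V_e$ is $c_e$ if $e\in G$ and $d_e$ otherwise. It has size $O(n^2)$, and it is an answer of MATCH iff $G$ contains a perfect matching.

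**Theorem 4.1 (no selection rule suffices).** Let $n$ be sufficiently large and $s=2^{n^{1/11}}$. Let $P$ be any cut-free program of size at most $s$ in which the constants $c_e,d_e$ do not occur. Then the following cannot both hold.

1. For each perfect matching $x$, the query $Q_x$ has a successful SLD-derivation of length at most $s$.
2. For each graph $y$ containing no perfect matching, $Q_y$ has a finitely failed SLD-tree of size at most $s$.

The program may depend on $n$, and may use any auxiliary predicates and function symbols. The selection rule may depend on the query and need not be computable. For a true query only one branch is counted. Each unification counts as one step, however large its terms are. For a given program, suitable constants $c_e,d_e$ exist because the alphabet has infinitely many constants.

### 4.2 Tableaux

Let $X$ be the set of perfect matchings of $K_{n,n}$. For a set $C$ of edges put $[C]=\{x\in X\mid C\subseteq x\}$, and write $[e]$ for $[\{e\}]$.

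**Definition 4.2.** A family $\mathcal F$ of subsets of $X$ is **$t$-sparse** if each $x\in X$ belongs to at most $t$ of its members.

A **tableau** over $\mathcal F$ for a graph $y$ is a finite tree, labelled by members of $\mathcal F$, in which each inner node has two children, and

1. the root is labelled $X$;
2. if the children of a node $v$ are labelled $B,B'$, then $A\cap A'\subseteq B\cup B'$ for some labels $A,A'$ (possibly equal) on the path from the root to $v$, inclusive;
3. the label of each leaf is empty, or is contained in $[e]$ for some edge $e\notin y$.

A tableau proves by case analysis that no perfect matching is contained in $y$. Taking $B'=\emptyset$ gives an inference with a single conclusion. We then say that $B$ is *added* to the branch.

**Theorem 4.3.** Let $n$ be sufficiently large, $r=\lfloor n^{1/10}\rfloor$ and $t=2^r$. For each $t$-sparse family $\mathcal F$ there is a graph $y$, containing no perfect matching, which has no tableau over $\mathcal F$ with fewer than $t$ leaves.

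The proof is given in the Appendix. As $s^7<t$ for large $n$, Th. 4.1 follows from Th. 4.3 and the next lemma.

**Lemma 4.4.** Let $n,s,P$ be as in Th. 4.1, and assume that its conditions 1 and 2 hold. Then there is an $s^7$-sparse family $\mathcal F$ over which each graph containing no perfect matching has a tableau with at most $s^7$ leaves.

The proof describes derivations by proof trees and their equations, as in [DM93]. It treats unification by means of equivalence classes of subterms, as in [PW78].

*Proof.* Let $C_1,\ldots,C_c$ be the clauses of $P$. A *position* is a finite sequence of positive integers. For each position $\pi$ and each $i$, let $C_i^\pi$ be a variant of $C_i$ with variables of its own. We call it a *copy*. A *place* is an occurrence of an atom or a term in $Q$ or in a copy. All occurrences of one variable count as a single place.

**The family.** For each $x\in X$, condition 1 yields a ground proof tree for $Q_x$ with at most $s$ nodes. Fix one. Its nodes are positions, each carrying a ground instance of a clause. The head at the empty position is $Q_x$, and the $j$-th body atom at $\pi$ is the head at $\pi j$. If the clause at $\pi$ is $C_i$, we say that $x$ *uses* $C_i^\pi$.

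In this way $x$ gives ground values to the places of $Q$ and of the copies it uses. There are at most $2s^2$ such places. Let $\mathcal F$ consist of $X$, $\emptyset$ and the following sets, where $u,v$ range over places:

$$\begin{array}{lcl}
\langle\pi,i\rangle&=&\{x\mid x\text{ uses }C_i^\pi\},\\
\langle\pi,{\ge}i\rangle&=&\bigcup_{j\ge i}\langle\pi,j\rangle,\\
\langle u=v\rangle&=&\{x\mid x\text{ gives equal values to }u\text{ and }v\},\\
\langle u>v\rangle&=&\{x\mid x\text{ gives values to }u,v\text{, and that of }u\text{ has greater size}\}.
\end{array}$$

Each $x$ belongs to $O(s^4)$ of these sets.

**Following the SLD-tree.** Let $y$ contain no perfect matching. Take a finitely failed tree for $Q_y$ of size at most $s$. Give the atom in its root the empty position. When an atom at position $\pi$ is resolved with $C_i$, use the variant $C_i^\pi$, and give its $j$-th body atom the position $\pi j$.

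Each such step has an *equation* between two places. One is the head of $C_i^\pi$. The other is the atom from which the selected atom originates, namely $Q$ or a body atom of an earlier copy. By the usual property of composed mgu's, a clause is applicable at a node iff the equations of the preceding steps and of the new step have a common unifier that maps $Q$ to $Q_y$.

We construct the tableau along the SLD-tree. On reaching a node $N$, the current tableau branch contains $\langle\pi,i\rangle$ for each copy $C_i^\pi$ employed on the path to $N$.

Let $\pi$ be the position of the atom selected at $N$. Add $\langle\pi,{\ge}1\rangle$. This is allowed, as that set contains the label of the copy at the parent position, or equals $X$ if $\pi$ is empty. Then split, for $i=1,\ldots,c$, according to
$$\langle\pi,{\ge}i\rangle\subseteq\langle\pi,i\rangle\cup\langle\pi,{\ge}i+1\rangle .$$
The last alternative $\langle\pi,{\ge}c+1\rangle$ is empty. If $C_i$ is applicable at $N$, continue below $\langle\pi,i\rangle$ with the corresponding child of $N$.

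**Closing a branch.** Suppose that $C_i$ is not applicable. Consider the places of $Q$, of $C_i^\pi$, and of the copies employed on the path to $N$. There are at most $2s^2$ of them. Let $\sim$ be the least equivalence relation on these places that contains the equations and is closed under decomposition:
$$f(u_1,\ldots,u_k)\sim f(v_1,\ldots,v_k)\quad\text{implies}\quad u_j\sim v_j\ \text{ for each }j.$$
Here predicate symbols are treated like function symbols.

Add $\langle u=v\rangle$ for all pairs $u\sim v$, in the order in which the pairs are generated. Each addition needs at most two premises. A reflexive pair follows from the label of its copy, and an equation from the labels of its two copies, with $X$ serving as the label of $Q$. Symmetry and decomposition need one premise, and transitivity needs two. This takes $O(s^4)$ steps.

Form a directed graph on the classes of $\sim$, with an arc from the class of $f(u_1,\ldots,u_k)$ to the class of each $u_j$. At least one of the following holds.

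- (a) Two non-variable places $u\sim v$ have different principal symbols.
- (b) The graph of classes has a cycle.
- (c) A variable $u$ of $Q$ is equivalent to a non-variable place $v$.
- (d) Two variables $u\sim v$ of $Q$ have different values in $Q_y$.

Indeed, assume that none holds. Give each class consisting of variables the common value in $Q_y$ of its variables from $Q$, or any constant if it has none. Along the acyclic graph, give the class of $f(u_1,\ldots,u_k)$ the value obtained by applying $f$ to the values of the classes of $u_1,\ldots,u_k$. This yields a unifier of the equations that maps $Q$ to $Q_y$, a contradiction.

In cases (a) and (c) the set $\langle u=v\rangle$ is empty. For (c), recall that the constants $c_e,d_e$ occur neither in $P$ nor in $Q$.

In case (b), note that if $v$ is an argument of $u$ then $\langle u>v\rangle$ equals the label of their copy. Follow a simple cycle, using the inclusions
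$$\langle u>v\rangle\cap\langle v=w\rangle\subseteq\langle u>w\rangle,\qquad \langle u>v\rangle\cap\langle v>w\rangle\subseteq\langle u>w\rangle .$$
In $O(s^2)$ steps we add a set $\langle u>u\rangle$, which is empty.

In case (d), two distinct variables have equal values in $Q_x$ only if they are $U_e,V_e$ with $e\in x$. So either $\langle u=v\rangle$ is empty, or $\{u,v\}=\{U_e,V_e\}$ and $\langle u=v\rangle=[e]$. In the latter situation $e\notin y$, as the two values in $Q_y$ differ.

In each case the branch can be ended with a leaf. The SLD-tree has at most $s$ nodes and $P$ has at most $s$ clauses. So the tableau has $O(s^6)$ nodes. □

### 4.3 Cuts that discard repeated proofs

A common use of the cut is to stop after the first proof of a ground atom, as in $m_1(E,L)\gets m(E,L),!$. Such pruning loses no answers, whatever the program is. It does not overcome the lower bound.

**Corollary 4.5.** Let $n,s$ be as in Th. 4.1. Let $P$ be a program of size at most $s$, not containing the constants $c_e,d_e$, in which a cut occurs only as the last atom of a clause. Assume that, in the pruned LD-trees for the queries $Q_G$, the clauses with a cut are applied only to ground atoms. If the tree for $Q_G$ has a successful branch exactly when $G$ contains a perfect matching, then one of these trees has more than $s$ nodes.

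*Proof.* Let $P'$ be $P$ with the cuts removed. A successful branch gives a successful derivation for $P'$ which is not longer. By Th. 4.1, it remains to convert a finite pruned tree $T$ without success into a finitely failed SLD-tree for $P'$ which is not larger.

For a node $N$, let $N^\circ$ be the part of $N$ before its first cut, or all of $N$ if there is no cut. Call $N$ *blocked* if $N^\circ$ does not succeed on any branch of $T$ through $N$. The root is blocked. We show by induction that, for a blocked $N$, the query $N^\circ$ has a finitely failed tree for $P'$ no larger than the subtree of $T$ at $N$. Write $N=A,\vec B,\vec D$, where $N^\circ=A,\vec B$.

Suppose that a cut introduced by $N$ is executed in $T$. Then $A$ is ground, so the executing node is $!,\vec B,\vec D$. Its only child is in $T$ and is blocked. By induction, $\vec B$ has a failed tree of the required size. Adding $A$ to its nodes, and never selecting it, gives a failed tree for $N^\circ$.

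Otherwise no child of $N$ is pruned, since the cuts of $\vec D$ are not executed below $N$ either. Each child $N_1$ is blocked, and $N_1^\circ$ is a prefix of the corresponding resolvent of $N^\circ$ in $P'$. The failed tree for $N_1^\circ$ extends to one of the same size for that resolvent. Selecting $A$ in $N^\circ$ and attaching these trees completes the proof. □

**Additional comments.** The assumption on the alphabet is needed for ground queries. With finitely many function symbols, Lemma 2.2 decides any polynomial-time relation without the cut.

No such assumption is needed when the graph is supplied as facts. Let each edge of $G$ be added to $P$ as a ground fact, and let the query be a fixed ground atom of size at most $s$. In the proof of Lemma 4.4, include the facts for all $n^2$ edges among $C_1,\ldots,C_c$. If $C_i$ is the fact for an edge $e\notin y$, then $\langle\pi,i\rangle\subseteq[e]$ is made a leaf. The rest is unchanged, so Th. 4.1 also holds in this setting.

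## 5 Examples

The first example shows that, under the Prolog selection rule, an ordinary green cut is already indispensable. The second one shows why arbitrary selection rules require a harder argument.

**Example 5.1.** Example 6.1 of [Dra16] proves completeness of the following program for inclusion of ground lists.
$$\mathit{in}([\,],L).\qquad\qquad \mathit{in}([E|T],L)\gets m(E,L),\ !,\ \mathit{in}(T,L).$$
On lists of length $n$ it takes $O(n^2)$ steps. Let $P$ be any cut-free program, with $c$ clauses, that defines the same relation on lists of constants. We show that some false query, with two lists of length $n$, has an LD-tree with at least $(n/2)^n/c$ nodes.

Let $T$ be the LD-tree for $A=\mathit{in}([X_1,\ldots,X_n],[Y_1,\ldots,Y_n])$. Let $\theta_N$ be the substitution accumulated at a node $N$. By lifting, the nodes of the LD-tree for a ground instance $A'$ of $A$ correspond to those $N$ for which $A'$ is an instance of $A\theta_N$.

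Take distinct constants $b_1,\ldots,b_n$ not occurring in $P$ or $A$. For a function $f$ from $\{1,\ldots,n\}$ to itself, the instance $X_i=b_{f(i)}$, $Y_j=b_j$ succeeds. Along a corresponding successful branch of $T$, all the $X_i,Y_j$ remain variables, and $X_i$ is identified with $Y_j$ only if $j=f(i)$. At its end each $X_i$ is identified with some $Y_j$, as otherwise the answer would have a false instance.

Let $N_f$ be the first node of the branch at which each $X_i$ is so identified. This node determines $f$. So there are $n^n$ nodes $N_f$, and they have at least $n^n/c$ parents.

At such a parent $N$, the set $I$ of those $i$ for which $X_i$ is identified with no $Y_j$ is nonempty. Let $A_I$ be $A$ with $X_i$ replaced by a constant $b$ for $i\in I$, and all other variables replaced by another constant $a$. Then $A_I$ is false and is an instance of $A\theta_N$. There are fewer than $2^n$ sets $I$, which gives the bound.

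With a free choice of selected atoms, the original program without its cut fails on each $A_I$ in $O(n)$ steps: unfold $\mathit{in}$, and then select an atom $m(b,[a,\ldots,a])$. So list inclusion separates the Prolog selection rule from arbitrary ones, while matching separates arbitrary selection rules from green cuts.

**Example 5.2.** A selection rule can evaluate a monotone circuit, in the way unit propagation does in [BKNW09]. Consider a circuit with binary gates, whose inputs are the edges. Take a variable $Z_g$ for each input or gate $g$. Form one clause with the head $Q$. Its body contains $\mathit{inp}(Z_e,U_e,V_e)$ for each edge, $\mathit{and}(Z_g,Z_{g'},Z_{g''})$ or $\mathit{or}(Z_g,Z_{g'},Z_{g''})$ for each gate $g$ with arguments $g',g''$, and $\mathit{one}(Z_g)$ for the output $g$. Add the facts

$$\begin{array}{llll}
\mathit{inp}(0,U,V). & \mathit{inp}(1,U,U). & \mathit{and}(0,U,V). & \mathit{and}(1,1,1).\\
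\mathit{or}(0,U,V). & \mathit{or}(1,1,V). & \mathit{or}(1,U,1). & \mathit{one}(1).
\end{array}$$

If the circuit accepts $G$, then $Q_G$ succeeds with one step per atom. If it rejects $G$, select the atoms of the false inputs and gates in topological order. Each of them unifies only with the fact whose first argument is $0$, and finally $\mathit{one}(0)$ fails.

Hence Th. 4.1 implies a $2^{n^{\Omega(1)}}$ lower bound for monotone circuits for matching. Such a bound, with a better exponent, is the main result of [CGR+25].

## 6 Conclusion

For ground queries, a single green cut provides polynomial time for every polynomial-time relation definable by definite clauses, and the method of [Dra16] suffices to justify that cut. Over an alphabet with infinitely many constants, no combination of a cut-free program and a selection rule achieves this for matching. Neither do cuts that only discard repeated proofs of ground atoms. The exponent $1/11$ has not been optimized. The proof does not extend to tabled evaluation, as it relies on tableaux being trees.

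## Appendix

This appendix proves Th. 4.3. Partitioning sets into spread pieces, and removing exceptional inputs, follows the approximation method [Raz85] in the form used in [GGKS20, LMM+22]. The final descent through the tableau is a Prover–Delayer argument [PI00]. What is added here is a nested system of partitions, in which each loss is measured relative to the current part. This allows sparsity to take the place of a bound on $|\mathcal F|$.

Fix a $t$-sparse family $\mathcal F$. We may assume $X\in\mathcal F$, as otherwise there are no tableaux. Let $\mu$ be the uniform probability measure on $X$. For a set $C$ of $j$ edges, $\mu([C])$ is $0$ or $(n-j)!/n!$. Hence
$$\mu([C])\le(3/n)^{|C|}. \tag{2}$$

We use the parameters
$$\ell=\log n,\qquad \lambda=n/12,\qquad \delta=t^{-r-2},\qquad \beta=\delta^\ell/4,$$
$$\gamma=\delta\Big(\frac{\beta}{(r+1)t}\Big)^3,\qquad \alpha=\gamma^\ell,\qquad k=\Big\lceil (r+1)\log\frac1{\delta\alpha}\Big\rceil .$$
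Thus $\alpha\le\gamma\le\beta\le\delta$, $\log(1/\alpha)=O(r^2\ell^2)$, and $k=O(r^3\ell^2)$.

### Pieces and random graphs

**Definition A.1.** A pair $(W,C)$, where $\emptyset\ne W\subseteq[C]$, is a **$\kappa$-piece** with **core** $C$ if
$$\mu(W\cap[D])\le\kappa^{-|D|}\mu(W)$$
for each set $D$ of edges disjoint from $C$.

A set $C$ **forces** a family $\mathcal D$ of matchings if there is a $\lambda$-piece $(W,C)$ such that at least half of the elements of $W$ contain a member of $\mathcal D$.

By (2), $(X,\emptyset)$ is a $2\lambda$-piece, and hence a $\lambda$-piece.

**Lemma A.2.** Let $\emptyset\ne R\subseteq[C]$ and $\kappa>1$. There is a set $D$ of edges, disjoint from $C$, such that $(R\cap[D],C\cup D)$ is a $\kappa$-piece and $\kappa^{|D|}\mu(R\cap[D])\ge\mu(R)$.

*Proof.* Among the sets disjoint from $C$, take $D$ maximizing $\kappa^{|D|}\mu(R\cap[D])$. Compare it with its supersets, and with $\emptyset$. □

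A random graph $y$ is obtained as follows. Colour the $2n$ vertices with $0$ and $1$, uniformly among the colourings with an odd number of ones. Let $y$ consist of the edges whose ends have the same colour. Both colour classes are odd, so $y$ contains no perfect matching.

**Lemma A.3 (matching sunflowers [CGR+25, Lemma 2]).** There is a constant $c$ such that the following holds for $j\ge1$ and $0<\varepsilon<1/2$. Each family of at least $(cj\log^2(j/\varepsilon))^j$ matchings with $j$ edges has a subfamily $\mathcal S$, with at least two members and with intersection $K$, such that
$$\Pr_y[\,D\setminus K\subseteq y\text{ for some }D\in\mathcal S\,]\ge1-\varepsilon .$$

**Lemma A.4.** Let $C$ force a family $\mathcal D$ of matchings with at most $k$ edges each. The probability that $y$ contains $C$ but contains no member of $\mathcal D$ is at most $(n^2+1)^k\,2^{-k\ell^2}$.

*Proof.* Let $\varepsilon=2^{-k\ell^2}$. For $1\le j\le k$ we have
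$$cj\log^2(j/\varepsilon)=O(k^3\ell^4)=O(r^9\ell^{10}),$$
which is at most $\lambda/4$ for large $n$.

Begin with the family $\{D\setminus C\mid D\in\mathcal D\}$. As long as it has at least $(\lambda/4)^j$ members of some size $j\ge1$, apply Lemma A.3 to them and replace the subfamily $\mathcal S$ by its intersection. Each step decreases the number of members, so there are at most $(n^2+1)^k$ steps.

Let $(W,C)$ be the piece from Def. A.1. The members of the final family are disjoint from $C$, and at least half of the elements of $W$ contain one of them. The fraction of $W$ containing a nonempty member is at most
$$\sum_{j\ge1}(\lambda/4)^j\lambda^{-j}=1/3 .$$
So $\emptyset$ is a member of the final family.

Except with probability at most $(n^2+1)^k\varepsilon$, the event of Lemma A.3 holds for every step. In that case, if $y$ contains a member of the family after a step, it contains a member of the family before it. As $y$ contains $\emptyset$, it contains some $D\setminus C$ with $D\in\mathcal D$. If also $C\subseteq y$, then $D\subseteq y$. □

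### Cells

We construct a tree of $2\lambda$-pieces, called **cells**, with levels $0,\ldots,r$. We denote a cell $(Z,C)$ by $Z$. Different nodes of the tree count as different cells. The root is $(X,\emptyset)$.

Let $(Z,C)$ be a cell of level less than $r$. For each $B\in\mathcal F$ with $\mu(B\cap Z)\ge\alpha\mu(Z)$, proceed as follows. Start with $R=B\cap Z$. As long as $\mu(R)\ge\delta\mu(B\cap Z)$, apply Lemma A.2 to $R$ and $C$ with $\kappa=2\lambda$, and remove the obtained piece from $R$. These pieces are the **children of type $B$** of the cell. What is finally left of $R$ is a **remainder**.

The children of one type are disjoint, and by sparsity
$$\sum_{B\in\mathcal F}\mu(B\cap Z)\le t\mu(Z). \tag{3}$$
So the measures of the cells of level $j$ sum to at most $t^j$. Therefore
$$\sum_{\text{cells }Z}\mu(Z)\le2t^r. \tag{4}$$
By (3) and (4), the remainders have total measure at most $2\delta t^{r+1}=2/t$.

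For a cell $(Z,C)$ put $h(Z)=(2\lambda)^{|C|}\mu(Z)$. The root has $h=1$. By Lemma A.2, a child $Z'$ of $Z$ has $h(Z')\ge\delta\alpha\,h(Z)$. Hence $h(Z)\ge(\delta\alpha)^r$ for all cells. On the other hand, $h(Z)\le2^{-|C|}$ by (2). It follows that
$$|C|\le r\log\frac1{\delta\alpha},\qquad\qquad \mu(Z)\ge(2n)^{-k}. \tag{5}$$
By (4) and (5), there are $2^{O(k\ell)}$ cells.

### Items and patches

A set $A\in\mathcal F$ is **common** in a cell $Z$ if $\mu(A\cap Z)\ge\beta\mu(Z)$. Let $\mathcal F_Z$ consist of the sets common in $Z$ or in an ancestor of $Z$. By (3), $|\mathcal F_Z|\le(r+1)t/\beta$.

Each cell $Z$ has the following **items**. An item is a subset of $Z$ together with a *tolerance*.

- The set $Z$ is an item with tolerance $\delta$. We call it the *main item* of $Z$.
- For all $A,A',B\in\mathcal F_Z$, the set $(Z\cap A\cap A')\setminus B$ is an item with tolerance $\gamma$. By "the item $Z\setminus B$" we mean the case $A=A'=X$.

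The tolerances of the items of one cell sum to at most $2\delta$. Altogether there are $2^{O(k\ell)}$ items.

Let $S$ be an item of a cell $(Z,C)$, with tolerance $\tau$. A **patch** of $S$ is a $\lambda$-piece $(W,C\cup D)$ such that
$$W\subseteq S,\qquad D\cap C=\emptyset,\qquad \lambda^{|D|}\mu(W)\ge\tau\mu(Z).$$

**Lemma A.5.** Each subset of $S$ of measure at least $\tau\mu(Z)$ contains a patch of $S$. Each patch of $S$ has measure at least $\tau^\ell\mu(Z)$, and its core has at most $k$ edges.

*Proof.* The first claim is Lemma A.2. For a patch $(W,C\cup D)$ we have $\mu(W)\le(2\lambda)^{-|D|}\mu(Z)$, as $Z$ is a $2\lambda$-piece. Thus $\tau\le2^{-|D|}$. So $|D|\le\log(1/\tau)$, which together with (5) bounds the core. Moreover,
$$\mu(W)\ge\tau\lambda^{-|D|}\mu(Z)\ge\tau^{1+\log\lambda}\mu(Z)\ge\tau^\ell\mu(Z).\qquad\square$$

**Lemma A.6.** There is a set $X'\subseteq X$ with $\mu(X')\ge1/2$, disjoint from all the remainders, with the following property. For each item $S$, every element of $S\cap X'$ belongs to a patch of $S$ contained in $X'$.

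*Proof.* Start with $X$ minus the remainders. Suppose that an element $x$ of the current set belongs to an item $S$, but to no patch of $S$ contained in the current set. Then delete $x$ and charge it to $S$. Repeat this as long as possible.

The set of all elements charged to $S$ contains no patch of $S$. Indeed, such a patch would have been contained in the current set when the first of its elements was deleted. By Lemma A.5, the measure charged to an item of $Z$ with tolerance $\tau$ is less than $\tau\mu(Z)$. By (4), the total measure deleted is at most $2\delta\cdot2t^r=4/t^2$. Hence $\mu(X')\ge1-2/t-4/t^2\ge1/2$. □

### Choice of the graph

For an item $S$, let $\mathcal C(S)$ be the family of cores of those patches of $S$ that are contained in $X'$. By Lemma A.6, each element of $S\cap X'$ contains a member of $\mathcal C(S)$.

A **group** is either a single item, or the set of main items of all the children of one type of one cell. There are $2^{O(k\ell)}$ groups. None of these objects depends on $y$.

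Given $y$, call an item $S$ **live** if $y$ contains a member of $\mathcal C(S)$. Call a cell live if its main item is.

**Lemma A.7.** There is a graph $y$, containing no perfect matching, with the following property. Let $(W,C)$ be a $\lambda$-piece with $|C|\le k$ and $C\subseteq y$, and let at most three groups be given. If at least half of the elements of $W$ belong both to $X'$ and to an item of these groups, then one of these items is live.

*Proof.* For a choice of groups, let $\mathcal D$ be the union of the families $\mathcal C(S)$ over their items. Its members are matchings with at most $k$ edges. If a piece $(W,C)$ is half covered as in the statement, then $C$ forces $\mathcal D$. The conclusion says that $y$ contains a member of $\mathcal D$.

There are $2^{O(k\ell)}$ possible pairs $(C,\mathcal D)$. By Lemma A.4, the random graph violates the property with probability at most $2^{O(k\ell)}\,2^{-k\ell^2}$. This is less than $1$ for large $n$. □

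### Proof of Th. 4.3

Take $y$ from Lemma A.7, and suppose that it has a tableau with fewer than $t=2^r$ leaves. We descend through the tableau, keeping a node $v$ and a cell $Z$ that satisfy the following invariant.

- (I1) If $Z$ has level $j$, then the subtree at $v$ has fewer than $2^{r-j}$ leaves. In particular, $j<r$.
- (I2) The cell $Z$ is live.
- (I3) For each label $A$ on the path from the root to $v$ there is a cell $Z_A$, equal to $Z$ or an ancestor of $Z$, such that $A$ is common in $Z_A$ and the item $Z_A\setminus A$ is not live.

We start with the root of the tableau and the root cell. Condition (I2) follows from Lemma A.7 for the piece $(X,\emptyset)$, as $\mu(X')\ge1/2$. Condition (I3) holds since an empty item is never live.

Assume the invariant. By (I2), the main item of $Z$ has a patch $(W_0,C_0)$ with $W_0\subseteq X'$ and $C_0\subseteq y$. By Lemma A.5,
$$\mu(W_0)\ge\delta^\ell\mu(Z)=4\beta\mu(Z). \tag{6}$$

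The node $v$ is not a leaf. Otherwise its label $A$ would be empty, or contained in $[e]$ with $e\notin y$ and hence $e\notin C_0$. So $\mu(W_0\cap A)\le\mu(W_0)/\lambda$, and at least half of $W_0$ would lie in $Z_A\setminus A$. By Lemma A.7 this item would be live, contrary to (I3).

Let the children of $v$ be labelled $B$ and $B'$, where the child labelled $B'$ has at most half of the leaves below $v$. Let $A,A'$ be labels on the path to $v$ with $A\cap A'\subseteq B\cup B'$. Put
$$N=(Z_A\setminus A)\cup(Z_{A'}\setminus A').$$
This is a union of two items that are not live, and $Z\setminus(A\cap A')\subseteq N$.

If $B$ is common in $Z$ and the item $Z\setminus B$ is not live, move to the child labelled $B$. Keep the cell $Z$ and put $Z_B=Z$. The invariant is preserved.

In the remaining two cases we show that

> (∗) $\mu(B'\cap Z)\ge\alpha\mu(Z)$, and there is a patch $(W,C)$ of an item of $Z$, with $W\subseteq X'$ and $C\subseteq y$, at least half of which lies in $(B'\cap Z)\cup N$.

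*Case 1: $B$ is not common in $Z$.* By (6), less than a quarter of $W_0$ lies in $B$. The rest of $W_0$ lies in $(B'\cap Z)\cup N$. If $B'$ were not common in $Z$ either, at least half of $W_0$ would lie in $N$, contrary to Lemma A.7. So $B'$ is common in $Z$. As $\beta\ge\alpha$, statement (∗) holds with the patch $(W_0,C_0)$.

*Case 2: $B$ is common in $Z$, and the item $Z\setminus B$ is live.* Take a patch $(W,C)$ of this item with $W\subseteq X'$ and $C\subseteq y$. By (I3), $A$ and $A'$ belong to $\mathcal F_Z$. So $S=(Z\cap A\cap A')\setminus B$ is an item of $Z$, and $W\subseteq S\cup N$. By Lemma A.7, $S$ is live. In particular it has a patch, so Lemma A.5 gives $\mu(S)\ge\gamma^\ell\mu(Z)=\alpha\mu(Z)$. As $S\subseteq B'\cap Z$, statement (∗) holds.

By (∗) and (I1), the cell $Z$ has children of type $B'$. They cover $B'\cap Z\cap X'$, because $X'$ avoids the remainders. Apply Lemma A.7 to $(W,C)$, the group of these children, and the two items forming $N$. It shows that some child $Z'$ of type $B'$ is live.

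Move to the tableau node labelled $B'$ and to the cell $Z'$, and put $Z_{B'}=Z'$. The number of leaves is at least halved, so (I1) holds. Condition (I2) holds by the choice of $Z'$. As $Z'\subseteq B'$, the set $B'$ is common in $Z'$ and the item $Z'\setminus B'$ is empty. So (I3) holds.

Thus the descent can always be continued. This is impossible, as the tableau is finite. □
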